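# A Short Error Analysis of Particle Filters with Smoothly Jittered Resampling

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adding noise to resampled particles allows a particle filter to be differentiated by reparametrization. Li, Wang, Deng and Liu (2024) state that, with $n$ particles and noise of scale $O(n^{-1/2})$, the filter keeps bias $O(n^{-1/2})$ and variance $O(n^{-1})$, and the log-likelihood estimate keeps mean squared error $O(n^{-1})$. They assume a fixed horizon, bounded Lipschitz densities, and weights bounded away from zero. We derive all three rates from one elementary recursion. The variance rate holds under their assumptions alone. For the other two we use two conditions that their statement omits: the noise has a finite first moment, and the transitions preserve bounded Lipschitz functions, which is automatic on a state space of finite volume. Counterexamples show that both rates can fail if either condition is removed.

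*Key words and phrases:* Jittering; Likelihood estimation; Mean squared error; Sequential Monte Carlo.

## 1. Introduction

The likelihood of a state space model is an integral over the path of a hidden Markov chain,

$$Z_T=\mathbb E\Big[\prod_{t=1}^T f_t\big(y^{(t)}\mid X^{(t)}\big)\Big],\tag{1.1}$$

and particle filters approximate it by repeatedly moving, weighting and resampling $n$ particles. Resampling is a discrete operation, which obstructs gradient-based fitting. Li et al. (2024) remove the obstruction by perturbing each resampled particle with smooth noise of bandwidth $r$, a method they call reparametrized resampling via jittering (RRJ). Their Theorem 1 asserts that the choice $r=O(1/\sqrt{dn})$, in dimension $d$, preserves the Monte Carlo rates for the bias and variance of the filter and for the log-likelihood.

This article gives a short proof. We multiply the filter estimate by the likelihood estimate and follow the error of the product. Given the past, this product is an average of independent terms, so resampling, jittering, propagation and weighting can be handled together. The argument uses the variance of a sample mean, one Lipschitz estimate and one induction. It invokes no convergence theorem for particle filters.

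The statement itself needs a correction. As printed, it allows any noise density and does not restrict the state space. In that generality the variance claim is true, and we prove it, but the bias and log-likelihood claims are false. We prove these two claims for every noise density with a finite first moment, on every state space of finite volume. The same proof covers $\mathbb R^d$ whenever the transitions preserve bounded Lipschitz functions.

Section 2 discusses earlier arguments, and Section 3 sets up the model and the algorithm. Section 4 contains the theorem and its entire proof. Section 5 presents the counterexamples, and Section 6 closes with some comments. The counterexamples are verified in the Supplementary Materials at the end.

## 2. Related work

Jittering goes back to Gordon et al. (1993). Liu and West (2001) discuss it as an artificial evolution of the model, a viewpoint we use for the variance bound. Flury and Shephard (2009) study how the jitter should be designed.

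Li et al. (2024) defer their proof to a supplement, which we have not been able to consult. Our remarks on their theorem therefore concern its statement in the accepted manuscript, and our comparison of methods is with the works below. A theorem of the same form for another resampling scheme appears in Li et al. (2022, Theorem 5 of the arXiv version). There the state space is explicitly compact, which suggests that compactness was also intended for RRJ.

The usual fixed-horizon analysis follows the normalized particle measure through each stage of the algorithm, with a quotient inequality at every Bayes update (Crisan and Doucet, 2002). Crisan and Míguez (2018) add a jittering stage to this scheme for static parameters, and our Lipschitz estimate of the jitter is the same as theirs. Le Gland and Oudjane (2004) and Del Moral and Gerber (2026) control perturbed filters through stability theory, which yields time-uniform bounds under further assumptions.

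Working with unnormalized measures, and centering the test function to return to normalized ones, are classical devices for filters without jitter; see Del Moral (2004, Chapter 7) and Schweizer (2012). There they are combined with unbiasedness and a martingale decomposition. Jitter destroys the unbiasedness, but the triangle inequality is enough for the rates at issue. Our proof thus dispenses with the stagewise lemmas, the repeated quotient estimates, the stability theory and the martingale. It also needs no separate analysis of the likelihood, which corresponds to the test function $1$.

## 3. Preliminaries

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\phi\|_\infty$ for the supremum norm of a function, and $\operatorname{Lip}(\phi)$ for its Lipschitz constant. For a random variable $\xi$, let $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$. The model parameter, the horizon $T$ and the observations are fixed, and $O(\cdot)$ refers to $n\to\infty$.

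### 3.2 State space model

The hidden chain takes values in a Borel set $\mathcal X\subseteq\mathbb R^d$. It has initial density $g_1$ and transition densities $g_t(x\mid u)$. Since a jittered particle may leave $\mathcal X$, the algorithm requires these to be defined for all $u\in\mathbb R^d$. Abbreviate the observation density $f_t(y^{(t)}\mid x)$ to $f_t(x)$, and put

$$P_t\psi(u)=\int_{\mathcal X}\psi(x)g_t(x\mid u)\,dx,\qquad \gamma_t(\phi)=\mathbb E\Big[\phi(X^{(t)})\prod_{s=1}^t f_s(X^{(s)})\Big].$$

The likelihood up to time $t$ is $Z_t=\gamma_t(1)$, the log-likelihood is $\ell=\log Z_T$, and the posterior mean of $\phi(X^{(t)})$ given $y^{(1:t)}$ is $\pi_t(\phi)=\gamma_t(\phi)/Z_t$. By the Markov property,

$$\gamma_t(\phi)=\gamma_{t-1}\big(P_t(f_t\phi)\big),\qquad t\ge2.\tag{3.2}$$

### 3.3 Particle filters with jittering

Let $\epsilon$ have a fixed density $k$ on $\mathbb R^d$. The jitter is $r\epsilon$, whose density is proportional to $k(\cdot/r)$. Algorithm 1 records only the latest state of each particle, because earlier states affect neither later steps nor the estimates below.

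> **Algorithm 1: Particle filter with RRJ.**
>
> Draw $X_1^{(1)},\dots,X_n^{(1)}$ independently from $g_1$, and set $W_j^{(1)}=f_1(X_j^{(1)})$.
>
> For $t=2,\dots,T$, and independently for $j=1,\dots,n$ given the past:
>
> 1. Select an index $i$ with probability proportional to $W_i^{(t-1)}$, and draw an independent $\epsilon\sim k$.
> 2. Draw $X_j^{(t)}$ from $g_t(\cdot\mid X_i^{(t-1)}+r\epsilon)$, and set $W_j^{(t)}=f_t(X_j^{(t)})$.

The resulting estimates are

$$\hat\pi_t(\phi)=\frac{\sum_jW_j^{(t)}\phi(X_j^{(t)})}{\sum_jW_j^{(t)}},\qquad \hat Z_t=\prod_{s=1}^t\Big(\frac1n\sum_jW_j^{(s)}\Big),\qquad \hat\ell=\log\hat Z_T.$$

In the product of the first two, the denominator cancels. With $\hat Z_0=1$,

$$\hat\gamma_t(\phi):=\hat Z_t\,\hat\pi_t(\phi)=\frac1n\sum_{j=1}^n\hat Z_{t-1}\,(f_t\phi)(X_j^{(t)}).\tag{3.3}$$

## 4. Error of Jittered Resampling

### 4.1 Convergence rates

Assumptions (i)–(iii) and the three conclusions below are those of Li et al. (2024, Theorem 1). Conditions (A) and (B) are the additions discussed in the introduction.

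**Theorem 1.** *Run Algorithm 1, and suppose that for all $t\le T$:*

*(i) the functions $f_t$ and $g_t(x\mid\cdot)$, $x\in\mathcal X$, are $L$-Lipschitz and at most $M$;*

*(ii) $f_t\ge\underline e>0$;*

*(iii) $r=O(1/\sqrt{dn})$.*

*Then, for every $t\le T$ and every bounded Lipschitz $\phi$,*

$$\operatorname{Var}\{\hat\pi_t(\phi)\}=O(1/n).\tag{4.4}$$

*Suppose also that*

*(A) $\mathbb E|\epsilon|<\infty$;*

*(B) each $P_t$ maps bounded Lipschitz functions to Lipschitz functions.*

*Then*

$$|\mathbb E\hat\pi_t(\phi)-\pi_t(\phi)|=O(1/\sqrt n)\tag{4.5}$$

*and*

$$\mathbb E|\hat\ell-\ell|^2=O(1/n).\tag{4.6}$$

Condition (A) holds for the Gaussian kernel recommended by Li et al. (2024). Condition (B) follows from (i) when $\mathcal X$ has finite volume $V$, since

$$|P_t\psi(u)-P_t\psi(v)|\le\|\psi\|_\infty\int_{\mathcal X}|g_t(x\mid u)-g_t(x\mid v)|\,dx\le LV\|\psi\|_\infty|u-v|.\tag{4.7}$$

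The first inequality shows that (B) also holds on any $\mathcal X$ if the Lipschitz assumption on $g_t$ is read in $L^1(dx)$. It holds as well for $X^{(t)}=F_t(X^{(t-1)})+\xi_t$ with Lipschitz $F_t$ and independent noise, because then $\operatorname{Lip}(P_t\psi)\le\operatorname{Lip}(\psi)\operatorname{Lip}(F_t)$.

### 4.2 Proof of Theorem 1

Let $\Delta_t(\phi)=\|\hat\gamma_t(\phi)-\gamma_t(\phi)\|_2$. The first two steps use only that $\phi$ is bounded and $\underline e\le f_t\le M$. In particular, $Z_t$ and $\hat Z_t$ lie in $[\underline e^{\,t},M^t]$.

*The recursion.* For $t\ge2$, put $h=P_t(f_t\phi)$ and $h_r(u)=\mathbb E\,h(u+r\epsilon)$. Given the particles up to time $t-1$, the $n$ summands in (3.3) are independent, are bounded by $M^t\|\phi\|_\infty$, and have mean $\hat Z_{t-1}\hat\pi_{t-1}(h_r)=\hat\gamma_{t-1}(h_r)$. Their average is therefore within $M^t\|\phi\|_\infty/\sqrt n$ of this mean in $\|\cdot\|_2$. By (3.2),

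$$\hat\gamma_t(\phi)-\gamma_t(\phi)=\{\hat\gamma_t(\phi)-\hat\gamma_{t-1}(h_r)\}+\hat\gamma_{t-1}(h_r-h)+\{\hat\gamma_{t-1}(h)-\gamma_{t-1}(h)\},$$

and so

$$\Delta_t(\phi)\le\frac{M^t\|\phi\|_\infty}{\sqrt n}+M^{t-1}\|h_r-h\|_\infty+\Delta_{t-1}(h).\tag{4.8}$$

For $t=1$ the summands have mean $\gamma_1(\phi)$, and only the first term is present.

*Normalization.* The function $\bar\phi=\phi-\pi_t(\phi)$ satisfies $\gamma_t(\bar\phi)=0$ and $\hat\pi_t(\phi)-\pi_t(\phi)=\hat\gamma_t(\bar\phi)/\hat Z_t$. The logarithm is $\underline e^{-T}$-Lipschitz on $[\underline e^{\,T},\infty)$. Hence

$$\|\hat\pi_t(\phi)-\pi_t(\phi)\|_2\le\underline e^{-t}\Delta_t(\bar\phi),\qquad\|\hat\ell-\ell\|_2\le\underline e^{-T}\Delta_T(1).\tag{4.9}$$

*The three rates.* Assume (A) and (B). If $\phi$ is bounded and Lipschitz, then so are $f_t\phi$ and $h$, and

$$\|h_r-h\|_\infty\le\operatorname{Lip}(h)\,r\,\mathbb E|\epsilon|=O(1/\sqrt n).$$

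Since $h$ does not depend on $n$, induction on $t$ in (4.8) gives $\Delta_t(\phi)=O(1/\sqrt n)$ for every bounded Lipschitz $\phi$. Now (4.9) gives (4.4), (4.5) and (4.6).

*The variance without (A) and (B).* Algorithm 1 is also the zero-bandwidth filter for the model with transitions $g_t^r(x\mid u)=\mathbb E\,g_t(x\mid u+r\epsilon)$. Mark the exact quantities of that model by a superscript $r$. With zero bandwidth the middle term of (4.8) vanishes. Since $\|h\|_\infty\le M\|\phi\|_\infty$, iteration bounds that model's $\Delta_t(\phi)$ by $tM^t\|\phi\|_\infty/\sqrt n$. Thus (4.9) gives, for every $k$ and $r$,

$$\|\hat\pi_t(\phi)-\pi_t^r(\phi)\|_2\le\frac{2t(M/\underline e)^t\|\phi\|_\infty}{\sqrt n},\qquad\|\hat\ell-\ell^r\|_2\le\frac{T(M/\underline e)^T}{\sqrt n}.\tag{4.10}$$

As $\pi_t^r(\phi)$ is not random, (4.4) follows. ∎

### 4.3 Choice of the bandwidth

The recursion also gives explicit constants. If (i) and (ii) hold and $\mathcal X$ has finite volume $V$, inserting (4.7) into (4.8) yields

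$$\Delta_t(\phi)\le tM^t\|\phi\|_\infty\big(n^{-1/2}+LV\,r\,\mathbb E|\epsilon|\big)$$

for every bounded measurable $\phi$. A standard Gaussian kernel has $\mathbb E|\epsilon|\le\sqrt d$, which accounts for the scale $1/\sqrt{dn}$ in (iii). The dimension then enters only through the model constants.

## 5. Counterexamples

By (4.10), the algorithm always estimates the jittered model at the Monte Carlo rate. Under (i)–(iii), therefore, (4.5) holds if and only if $\pi_t^r(\phi)-\pi_t(\phi)=O(1/\sqrt n)$, and (4.6) holds if and only if $\ell^r-\ell=O(1/\sqrt n)$. These deterministic differences can be much larger when (A) or (B) is missing.

**Proposition 1.** *Let $d=1$, $T=2$ and $r=1/\sqrt n$. Consider either of the following settings:*

*(a) $\mathcal X=[-1,1]$ and $k(z)\propto(1+z^2)^{-3/4}$;*

*(b) $\mathcal X=\mathbb R$ and $k$ is the standard Gaussian density.*

*In each there are a model satisfying (i)–(iii), a bounded Lipschitz $\phi$ and a constant $c>0$ such that, for all large $n$,*

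$$|\mathbb E\hat\pi_2(\phi)-\pi_2(\phi)|\ge cn^{-1/4},\qquad\mathbb E|\hat\ell-\ell|^2\ge cn^{-1/2}.$$

In (a), condition (B) holds, but the jitter is too often large. In (b), condition (A) holds, but the transition density is so spread out that small pointwise changes move a substantial amount of probability. Section S1 gives the constructions.

## 6. Discussion

For a fixed horizon and weights bounded above and below, the error of RRJ is governed by inequality (4.8). Each time step contributes the error of a sample mean and the change that jitter makes to one deterministic function. Smoothness of the model and the choice of bandwidth matter only for the second contribution.

Our constants grow exponentially with $T$. Bounds uniform in time call for stability arguments such as those cited in Section 2. Like the original theorem, ours concerns the value of the log-likelihood estimate, and the accuracy of its gradient is a separate question.

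## Supplementary Materials

### S1. Proof of Proposition 1

*A common construction.* Write $x_+=\max(x,0)$. Let $\tau(x)=(1-|x|)_+$ and $\chi(x)=\max\{-1,\min(x,1)\}$, and take

$$f_1=1,\qquad f_2=2+\chi,\qquad\phi=1/f_2.$$

All three functions are bounded and Lipschitz, and $1\le f_t\le3$. These weights arise from observing $y^{(t)}=0$ when $Y^{(t)}$, given $X^{(t)}=x$, is centered normal with variance $1/\{2\pi f_t(x)^2\}$.

For locally Lipschitz functions $a:\mathbb R\to[0,1]$ and $\sigma:\mathbb R\to[1,\infty)$, define

$$g_2(x\mid u)=\frac1{\sigma(u)}\,\tau\Big(\frac{x}{\sigma(u)}\Big)\{1+a(u)\chi(x)\}.$$

This is a density because $\tau$ is an even density and $\chi$ is odd. It is at most $2$. Since $|\tau(z)+z\tau'(z)|\le1$, for each $x$ and almost every $u$ we have

$$|\partial_ug_2(x\mid u)|\le\frac{2|\sigma'(u)|}{\sigma(u)^2}+\frac{|a'(u)|}{\sigma(u)}.\tag{S1}$$

Moreover, $P_2\chi(u)=a(u)\int\tau(z)\chi(\sigma(u)z)^2dz$ and $\int z^2\tau(z)\,dz=1/6$, so

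$$a/6\le P_2\chi\le a.\tag{S2}$$

In each setting we choose $a$, $\sigma$ and a bounded Lipschitz density $g_1$ so that the right side of (S1) is bounded, which gives (i). We also arrange that, for $U\sim g_1$ independent of $\epsilon$ and some $c_0>0$,

$$a(U)=0\ \text{ almost surely},\qquad\mathbb E\,a(U+r\epsilon)\ge c_0\sqrt r\quad\text{for }0<r\le1/2.\tag{S3}$$

These properties suffice. By (S2) and (S3), $Z_2=2$ and $Z_2^r=2+b$ with $c_0n^{-1/4}/6\le b\le1$ for $n\ge4$. Since $f_2\phi=1$, we have $\pi_2(\phi)=1/Z_2$ and $\pi_2^r(\phi)=1/Z_2^r$. Consequently,

$$\pi_2(\phi)-\pi_2^r(\phi)\ge b/6,\qquad\ell^r-\ell\ge b/3.$$

The errors in (4.10) are only $O(n^{-1/2})$, so both lower bounds follow.

*Setting (a).* Take $g_1=\tau$, $\sigma=1$ and $a(u)=\min\{1,(|u|-1)_+\}$. Both hidden states lie in $[-1,1]$, the right side of (S1) is at most $1$, and $a(U)=0$. If $|r\epsilon|\ge3$, then $a(U+r\epsilon)=1$. Since $k(z)$ decays like $|z|^{-3/2}$, this event has probability at least $c_0\sqrt r$, which proves (S3).

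*Setting (b).* Take $\sigma(u)=1+u^2$. Let $g_1$ and $a$ vanish on $(-\infty,1)$. For $u\in[m,m+1)$, $m=1,2,\dots$, set

$$g_1(u)=\frac6{\pi m^2}\{\sin(2\pi m^2u)\}_+,\qquad a(u)=\{-\sin(2\pi m^2u)\}_+.$$

Both functions are continuous, and $ag_1=0$. The function $g_1$ is bounded and Lipschitz. It gives mass $6/(\pi^2m^2)$ to $[m,m+1)$, so it is a density. As $|a'(u)|\le2\pi u^2$ almost everywhere, the right side of (S1) is at most $2+2\pi$.

Let $r\le1/2$, $m\ge m_0:=\lceil r^{-1/2}\rceil$ and $u\in[m,m+1)$. One of the intervals $[u-r,u]$ and $[u,u+r]$ lies in $[m,m+1]$. It contains $\lfloor rm^2\rfloor\ge rm^2/2$ full periods of $a$, and $a$ has integral $1/(\pi m^2)$ over each. On this interval the density of $u+r\epsilon$ is at least $k(1)/r$. Hence

$$\mathbb E\,a(u+r\epsilon)\ge\frac{k(1)}{2\pi}\qquad\text{for all }u\ge m_0.$$

Finally, $\mathbb P(U\ge m_0)\ge6/(\pi^2m_0)\ge3\sqrt r/\pi^2$, which proves (S3). ∎
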